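# Perplexity Certifies the Uncertainty of Exchangeable Sequence Models up to a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model can express uncertainty about a latent concept by generating future documents. We determine how small its prediction loss must be for the resulting posterior to be correct. Without structural assumptions, the excess log loss summed over the whole generation horizon must tend to zero. We prove that exchangeable models tolerate an excess loss that diverges. Suppose such a model has total excess loss $\Delta$ on sequences of $T$ documents, and consider $D$ weakly correlated concepts. If $\Delta=o(\min\{\sqrt T,D\})$, forward generation recovers the oracle posterior, at the scale of its standard error, for almost every concept and almost every prompt length in $[T/4,T/2]$. The result is non-asymptotic. It allows arbitrary document spaces and priors, and the model need only be finitely exchangeable. Both the threshold and the logarithmic rate of convergence are optimal. An excess loss of $T^{1/2+\alpha}$ can corrupt every posterior, even when the model has exactly the right law for the concept labels and forecasts them to any polynomial accuracy. Permutation-invariant conditioning and the martingale property, even imposed together, cannot replace exchangeability.

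## 1 Introduction

A system that reads evidence on our behalf should know how much the evidence leaves unsettled. Suppose a model reads $n$ reviews of a product, and we ask what fraction of all buyers would report a defect. The model can generate many further reviews and count the reports, and repeating this gives a distribution over the unknown fraction. This is De Finetti's predictive approach to inference [9]. Ye and Namkoong [19] proposed it as an account of in-context learning, and argued that the pre-training loss of an exchangeable model governs the quality of its uncertainty.

If the model equals the data-generating law, the generated distribution is the Bayesian posterior. A fitted model, however, makes an error on every document, and these errors accumulate. Its law for long sequences may be nearly singular to the true one. Moreover, the posterior has width of order $n^{-1/2}$ or less, so small distortions matter.

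> *How much excess prediction loss can a model incur while its posteriors remain correct, and does exchangeability increase this budget?*

The chain rule for relative entropy gives a guarantee when the total excess loss is $o(1)$. That guarantee holds for every sequence model, so it gives no reason to prefer exchangeable ones. We show that their budget is much larger, and we identify it.

> *For exchangeable models, excess loss $\Delta$ on $T$ documents certifies the posteriors of most of $D$ concepts if and only if $\Delta=o(\min\{\sqrt T,D\})$.*

Section 3 gives the guarantee, along with a version for a single prescribed concept. Both cover finitely exchangeable models, whose approximation error was left open in [19]. Section 4 gives matching lower bounds. Section 5 shows that the guarantee fails for the two properties promoted by the attention mask and the regularizer of [19].

The inference bound in [19] concerns the limiting loss and does not compare posteriors given a finite prompt. Cai et al. [3] control the regret of generation-based exploration by the total offline loss, without assuming that the model is exchangeable. Fortini et al. [10] obtain Gaussian approximations to a model's own posterior from conditions on its future updates. We compare that posterior with the oracle's, which need not be Gaussian. Frazier and Wang [11] show that predictive inference can be miscalibrated when the predictive rule misses the truth. Classical merging theorems [2] are asymptotic for a fixed pair of laws, and perturbation bounds for posteriors [18] assume that the priors are close. Falck et al. [8] and Mittal et al. [16] study which coherence properties language models and transformers satisfy.

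Our proof uses the principle that posterior dispersion is the response of the posterior mean to a perturbation. This principle underlies Tweedie's formula [7] and linear response methods [12]. Castillo and Rousseau [4] compute posterior Laplace transforms by shifting the prior. Since we know nothing about the model's prior, we perturb the data. We pass from moments to distributions by polynomial approximation, as in [15].

## 2 Preliminaries

### 2.1 Latent concepts and forward generation

Documents $Y_1,Y_2,\dots$ take values in a standard Borel space $\mathcal Y$. A covariate and its label may be treated as one document. The true law $P$ is infinitely exchangeable, so the documents are i.i.d. from a random environment $\theta$. Unmarked expectations are under $P$.

The model $Q$ is an exchangeable law for $Y_{1:N}$, where $N\le\infty$. When $N$ is finite, $Q$ need not extend to longer exchangeable sequences. Write $p_t$ and $q_t$ for the conditional laws of $Y_{t+1}$ given $Y_{1:t}$ under $P$ and $Q$. We fix versions that are symmetric in $Y_{1:t}$. The excess pre-training loss at length $T\le N$ is
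$$
\Delta:=D_{\rm kl}(P_{1:T}\,\|\,Q_{1:T})=\sum_{t=0}^{T-1}\mathbb E\,D_{\rm kl}(p_t\|q_t).
$$
We assume $P_{1:t}\ll Q_{1:t}$ at the lengths where losses are evaluated. This holds whenever the excess loss is finite.

A *concept* is a measurable function $f:\mathcal Y\to[0,1]$. Its latent value and its generated counterpart are
$$
\tau=\int f\,d\theta,\qquad \hat\tau=\frac1N\sum_{t=1}^N f(Y_t),
$$
where the average is a limit if $N=\infty$. We compare the oracle posterior with the output law of the autoregressive bootstrap of [9, 19]:
$$
\nu_n=P(\tau\in\cdot\mid Y_{1:n}),\qquad \hat\nu_n=Q(\hat\tau\in\cdot\mid Y_{1:n}).
$$
The prompt $Y_{1:n}$ is always drawn from $P$. The one-step forecasts of the concept are $\mu_t=\int f\,dp_t$ and $\hat\mu_t=\int f\,dq_t$.

### 2.2 Measuring the quality of a posterior

We compare posteriors at the scale $n^{-1/2}$:
$$
d_n=\sup\Big\{\Big|\int\varphi\,d(\hat\nu_n-\nu_n)\Big| \;:\; \varphi:\mathbb R\to[0,1]\text{ is }\sqrt n\text{-Lipschitz}\Big\}.
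$$
This distance controls coverage. Take an interval with $\hat\nu_n$-mass at least $1-\alpha$ and widen it by $\gamma/\sqrt n$ on each side, where $0<\gamma\le1$. A trapezoidal test function shows that it then contains $\tau$ with probability at least $1-\alpha-\mathbb E d_n/\gamma$.

We also use total variation after blurring details finer than $s/\sqrt n$:
$$
d_{n,s}=\mathrm{TV}\big(\hat\nu_n*\mathcal N(0,s^2/n),\ \nu_n*\mathcal N(0,s^2/n)\big),\qquad 0<s\le1 .
$$
Unless stated otherwise, $C$ and $c$ are positive universal constants that may change between lines.

## 3 Perplexity controls posteriors

### 3.1 A guarantee from the pre-training loss

A constant number of nats suffices to shift one concept by a standard error. A guarantee that allows diverging loss must therefore refer to most members of a family of distinct concepts.

**Assumption 1.** The concepts $f_1,\dots,f_D$ satisfy $\mathrm{Var}_{p_t}(\sum_jv_jf_j)\le B\|v\|_2^2$ for all $v\in\mathbb R^D$ and $t<T$, almost surely.

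This assumption concerns only the true law. It holds with $B=1/4$ if the concepts are uncorrelated under $p_t$. Let $\mathrm{Err}$ and $\mathrm{Err}_s$ be the averages of $\mathbb E d_n$ and $\mathbb E d_{n,s}$ over the $D$ concepts and the integers $n\in[T/4,T/2]$.

**Theorem 1.** *Let Assumption 1 hold, and suppose that*
$$
\delta:=\frac{1+\Delta}{\sqrt T}+\sqrt{\frac{B\Delta}{D}}+\frac TN<1 .
$$
*Then, for all $0<s\le 1$,*
$$
\mathrm{Err}\le\frac{C}{\sqrt{\log(1/\delta)}},\qquad \mathrm{Err}_s\le Cs^{-2}\,\delta^{\,cs^2}.
$$

The proof is in Appendix B. The loss is measured on $T$ documents, although generation runs far beyond that length. Nothing is assumed about smoothness, dimension or posterior contraction.

For example, suppose $Q=wP+(1-w)P'$ for an arbitrary exchangeable $P'$. Then $\Delta\le\log(1/w)$. Hence, for bounded $B$, a model that has learned a uniform mixture of $\exp(o(\min\{\sqrt T,D\}))$ domains reproduces most posteriors of each domain's own oracle. It need not be told the domain, and the domains need not be distinguishable.

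Finite exchangeability requires only $N\gg T$. On general document spaces, the finite De Finetti approximation of the first $T$ documents requires $N\gg T^2$ [6].

### 3.2 A guarantee for a prescribed concept

For one given concept, we add its forecast error to the loss. Only a short window after the prompt matters. Define
$$
\varepsilon_m=\sum_{t=n}^{n+m-1}\mathbb E\big[D_{\rm kl}(p_t\|q_t)+|\hat\mu_t-\mu_t|\big].
$$

**Theorem 2.** *Let $1\le m\le n$ and $N\ge n+m$, and suppose that*
$$
\Lambda:=\min\Big\{\frac{m^2}{n},\ \log\frac1{\varepsilon_m+n/N}\Big\}>0 .
$$
*Then $\mathbb E d_n\le C/\sqrt\Lambda$, and $\mathbb E d_{n,s}\le Cs^{-2}e^{-cs^2\Lambda}$ for all $0<s\le1$.*

The proof is in Appendix A. To interpret the result, suppose $N/n\to\infty$. Suppose also that, uniformly over $n\le t<2n$, the excess log loss per document is $o(n^{-1/2})$ and the excess squared loss $\mathbb E(\hat\mu_t-\mu_t)^2$ is $o(1/n)$. Letting $m/\sqrt n$ grow slowly gives $\mathbb E d_n\to0$.

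> *Below the square-root threshold, an exchangeable model whose posterior means are accurate also has posteriors of the correct width and shape.*

### 3.3 Why exchangeability helps

We outline the argument for $N=\infty$. Steer generation by multiplying each predictive distribution by $1+f$ and renormalizing. De Finetti's theorem gives
$$
\int(1+x)^k\,d\hat\nu_n(x)=\mathbb E_{\text{steered }Q}\Big[\prod_{t=n}^{n+k-1}(1+\hat\mu_t)\ \Big|\ Y_{1:n}\Big].
$$
Powers $k$ of order $\sqrt n$ resolve the posterior at scale $n^{-1/2}$. We therefore only need to follow the model for about $\sqrt n$ steps.

A steered continuation is exponentially atypical, so the validation loss might seem to say nothing about it. But both predictors see only the unordered history. Adding about $\sqrt n$ steered documents to $n$ ordinary ones moves the empirical mean by about one standard error, so the unordered history remains typical. The validation loss therefore transfers to the steered process. The proof must also truncate the identity above, since a tiny posterior mass far from the truth can dominate its left side.

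## 4 The square-root threshold is sharp

Two simple examples show that neither term in the threshold can be relaxed.

**Proposition 3.** *For $T\ge64$, $D\ge1$ and $0<\lambda\le1$, there are i.i.d. laws $P,Q$ and concepts satisfying Assumption 1 with $B=1/4$, such that $\Delta\le4\lambda\min\{\sqrt T,D\}$ and $\mathrm{Err}\ge\lambda/2$.*

Fix $B=1/4$ and $N=\infty$, and let $T\to\infty$. By Theorem 1 and Proposition 3, the worst-case error under a loss budget $\Delta$ tends to zero exactly when $\Delta=o(\min\{\sqrt T,D\})$.

The models in Proposition 3 are biased. One might hope that the $\sqrt T$ barrier disappears once bias is excluded and the model knows that the concepts are independent. The next result shows that the exponent $1/2$ remains optimal.

**Theorem 4.** *Fix $\alpha\in(0,1/2)$ and $A\ge1$. There is $c_{\alpha,A}>0$ with the following property. For all large $T$ and all $D\le T^A$, there are a finite document space, binary concepts $f_1,\dots,f_D$ satisfying Assumption 1 with $B=1/4$, and infinitely exchangeable laws $P,Q$ such that:*

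1. *The labels $(f_j(Y_t))_{j,t}$ have the same law under $P$ and $Q$. They form $D$ independent Bernoulli sequences with uniformly distributed means.*
2. *The excess loss is at most $T^{1/2+\alpha}$, even over the infinite sequence.*
3. *For every concept and every $n\in[T/4,T/2]$,*
$$
\mathbb E|\hat\mu_n-\mu_n|\le T^{-A}\qquad\text{and}\qquad \mathbb E d_n\ge c_{\alpha,A}.
$$

In the construction (Appendix C), the model interprets pure noise as evidence about the shape of each posterior. The data refute this interpretation within about $T^{1/2-\alpha}$ steps. The model then adopts another one, at a constant cost shared by all concepts.

The logarithmic rate in Theorem 1 is also unavoidable.

**Proposition 5.** *For $C\le K\le\sqrt{\log T}$, there are infinitely exchangeable binary laws $P,Q$ such that, for the single concept $f(y)=y$, we have $\delta\le Ce^{-K^2/40}$ and $\mathrm{Err}\ge c/K$.*

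This example uses fine oscillations of the posterior, which the blurring in $d_{n,s}$ removes. Both propositions are proved in Appendix D.

## 5 Weaker inductive biases do not suffice

Ye and Namkoong [19] propose an attention mask intended to make predictions invariant to the order of the context. They also propose a regularizer that encourages the predictive distributions to form a martingale, which is the c.i.d. property of [1]. Mittal et al. [16] observe that the first property does not imply the second. Even if both hold exactly, our guarantees fail.

**Proposition 6.** *Let $P$ be infinitely exchangeable and let $\eta\in(0,1)$. Append to each document a flag that is always $0$ under $P$. There is a c.i.d. model $Q$ with $N=\infty$ and permutation-invariant predictions such that $\Delta=-T\log(1-\eta)$ and, for every concept $f$ of the original document:*

1. *$\hat\mu_t=\mu_t$ for all $t$, $P$-almost surely.*
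2. *$\hat\nu_n$ is the law of $f(Y_{n+1})$ under $p_n$.*

The proof is in Appendix D. This model has exact forecasts and arbitrarily small excess loss, yet it reports all aleatoric uncertainty as epistemic. For a binary concept, every posterior draw is $0$ or $1$, however long the prompt.

## 6 Discussion

Exchangeability has a quantifiable value for uncertainty quantification. It raises the tolerable excess loss from $o(1)$ to $o(\min\{\sqrt T,D\})$, and it removes the need to validate the model over the generation horizon.

Our guarantees concern bounded scalar concepts and hold on average over prompts from $P$. They do not assert that the joint posterior of all $D$ concepts is correct. We have not optimized the constants or the dependence on $T/N$. Finally, we require exact exchangeability over $N$ documents, which current masking schemes do not ensure. It would be useful to find an approximate notion that can be enforced in training and still excludes the model of Proposition 6.

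## A Proof of Theorem 2

We prove the following bound for a fixed window.

**Proposition 7.** *Let $m\le n$ and $N\ge6n$, and let $L=m^2/n$ exceed a universal constant. With $\bar\varepsilon=\varepsilon_m+n/N$,*
$$
\mathbb E d_n\le \frac C{\sqrt L}+Ce^{4L}\sqrt{\bar\varepsilon},\qquad
\mathbb E d_{n,s}\le Cs^{-2}e^{-cs^2L}+Ce^{4L}\sqrt{\bar\varepsilon}.
$$

Theorem 2 is trivial for bounded $\Lambda$. For large $\Lambda$ we have $N\ge6n$, and we apply the proposition to the shorter window $m'=\lfloor\sqrt{n\Lambda}/4\rfloor$. Then $\Lambda/64\le L\le\Lambda/16$ and $e^{4L}\sqrt{\bar\varepsilon}\le e^{-\Lambda/4}$, which proves the theorem.

To prove the proposition, we may assume $\bar\varepsilon\le1$. Let $\mathcal F_t=\sigma(Y_{1:t})$ and $\bar f_t=t^{-1}\sum_{u\le t}f(Y_u)$, and set
$$
a=\bar f_n,\qquad r=\frac{2m}n,\qquad g=1+f,\qquad \xi(x)=\frac{1+x}{1+a}.
$$
Thus $r\le2$, $mr=2L$, and $|\bar f_t-a|\le r/2$ for $n\le t\le n+m$. We repeatedly use that $x\mapsto\log(1+x)$ is $1$-Lipschitz on $[0,\infty)$.

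Define the steered kernels $p_t^+=g\,p_t/(1+\mu_t)$ and $q_t^+=g\,q_t/(1+\hat\mu_t)$. Let $P^+$ and $Q^+$ be the laws of $Y_{1:n+m}$ obtained by drawing the prompt from $P$ and then using these kernels. They are absolutely continuous with respect to $P$ and $Q$, respectively. Put
$$
\hat A_k=\prod_{t=n}^{n+k-1}\xi(\hat\mu_t),\qquad
\hat G=\Big\{\sum_{t=n}^{n+m-1}(\hat\mu_t-a-r)_+\le1\Big\}.
$$
Define $A_k$ and $G$ in the same way from $\mu_t$. On $\hat G$ we have $\hat A_k\le e^{1+kr}$, and likewise for $A_k$ on $G$.

### A.1 Steered forecasts determine truncated moments

**Lemma 8.** *Let $\beta=Q^+(\hat G^c\mid\mathcal F_n)$. Almost surely,*
$$
\hat\nu_n\big((a+2r,\infty)\big)\le C(e^{-L/6}+\beta),
$$
*and for integers $0\le k\le m/2$,*
$$
\Big|\int_{x\le a+2r}\xi^k\,d\hat\nu_n-\mathbb E_{Q^+}[\hat A_k\mathbf 1_{\hat G}\mid\mathcal F_n]\Big|\le Ce^{6kr}\Big(e^{-L/6}+\beta+\frac nN\Big).
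$$
*Taking $Q=P$ and $N=\infty$ gives the corresponding bounds for $\nu_n$, $A_k$ and $G$.*

*Proof.* Let $\mathcal S$ be generated by the empirical measure of $Y_{1:N}$, or by the directing measure if $N=\infty$. Exchangeability gives
$$
\hat\tau_t:=\mathbb E_Q[f(Y_{t+1})\mid\mathcal S,\mathcal F_t]=\hat\tau+\frac{t}{N-t}(\hat\tau-\bar f_t).\tag{1}
$$
In the window, $t/(N-t)\le\kappa:=3n/N\le1/2$. By the definition of $q_t^+$, every bounded random variable $Z$ satisfies
$$
\mathbb E_{Q^+}\big[\mathbb E_Q[Z\mid\mathcal F_{t+1}]\mid\mathcal F_t\big]=\frac{\mathbb E_Q[Zg(Y_{t+1})\mid\mathcal F_t]}{1+\hat\mu_t}.\tag{2}
$$
Let $\sigma$ be the first $t\in[n,n+m)$ with $\sum_{u=n}^t(\hat\mu_u-a-r)_+>1$, and let $\sigma=n+m$ if there is none. Then $\hat G=\{\sigma=n+m\}$.

*The tail.* Let $X_t=Q(\hat\tau>a+2r\mid\mathcal F_t)$. On the event $\hat\tau>a+2r$, equation (1) gives $\hat\tau_t\ge\hat\tau$. Hence (2) implies
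$$
\mathbb E_{Q^+}[X_{t+1}\mid\mathcal F_t]\ge X_t\,\frac{1+a+2r}{1+\hat\mu_t}.
$$
For fixed $k\le m/2$, the process
$$
X_t\prod_{u=n+k}^{t-1}\frac{1+\hat\mu_u}{1+a+2r},\qquad n+k\le t\le n+m,
$$
is therefore a $Q^+$-submartingale. Since $\log\frac{1+a+2r}{1+a+r}\ge r/6$, it is at most $\exp(1-(t-n-k)r/6)$ for $t\le\sigma$. Also $(m-k)r/6\ge L/6$. Optional stopping at $\sigma$ gives
$$
\mathbb E_{Q^+}[X_{n+k}\mathbf 1\{\sigma\ge n+k\}\mid\mathcal F_n]\le e\,(e^{-L/6}+\beta).\tag{3}
$$
The case $k=0$ is the first claim.

*The moments.* By (2), the process
$$
V_j=\hat A_j\,\mathbb E_Q\Big[\mathbf 1\{\hat\tau\le a+2r\}\prod_{t=n+j+1}^{n+k}\frac{g(Y_t)}{1+a}\ \Big|\ \mathcal F_{n+j}\Big],\qquad 0\le j\le k,
$$
is a $Q^+$-martingale. Write $z=|\hat\tau-a|$ and $v=\kappa(z+r/2)\le1$. By (1), $|\hat\tau_t-\hat\tau|\le v$. Successive conditioning shows that, given $\mathcal S$ and $\mathcal F_{n+j}$, the product above has mean between $\xi(\hat\tau-v)^{k-j}$ and $\xi(\hat\tau+v)^{k-j}$.

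When $\hat\tau\le a+2r$, we have $\hat\tau+v-a\le5r-z/2$, and so $\xi(\hat\tau+v)\le e^{5r-z/4}$. It follows that $V_j\le e^{1+5kr}$ whenever $n+j\le\sigma$. By the mean value theorem, it also follows that
$$
\Big|V_0-\int_{x\le a+2r}\xi^k\,d\hat\nu_n\Big|\le\sup_{0\le z\le1}k\kappa(z+r/2)\,e^{(k-1)(5r-z/4)}\le C\kappa e^{6kr}.
$$
Optional stopping at $j=k\wedge(\sigma-n)$ gives
$$
\big|V_0-\mathbb E_{Q^+}[V_k\mathbf 1_{\hat G}\mid\mathcal F_n]\big|\le e^{1+5kr}\beta .
$$
Finally, $V_k=\hat A_k(1-X_{n+k})$, and (3) bounds the contribution of $X_{n+k}$. ∎

### A.2 The unordered steered history is typical

Let $\rho$ be the first $t\in[n,n+m)$ with $|\mu_t-a|>r$, and let $\rho=n+m$ if there is none.

**Lemma 9.** *For $n\le t\le n+m$ and every symmetric function $h\ge0$ of $Y_{1:t}$,*
$$
\mathbb E_{P^+}[h\,\mathbf 1\{\rho\ge t\}]\le e^{3L}\,\mathbb E h .
$$
*Moreover, $P^+(\rho<n+m)\le2e^{-4L}$.*

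*Proof.* Let $W_t=\prod_{u=n+1}^t\frac{g(Y_u)}{1+a}$. The density of $P^+$ relative to $P$ on $\mathcal F_t$ is $W_t/A_{t-n}$. On $\{\rho\ge t\}$ it is at most $e^{2L}W_t$. Since $m|\bar f_t-a|\le L$,
$$
W_t\le e^L(1+\bar f_t)^{-(t-n)}\prod_{u=n+1}^tg(Y_u).
$$
Multiply by $h$ and take expectations. Both $h$ and $\bar f_t$ are symmetric. By exchangeability, we may replace the product by its average over all subsets of $\{1,\dots,t\}$ of size $t-n$. Maclaurin's inequality bounds this average by $(1+\bar f_t)^{t-n}$. Thus $\mathbb E[hW_t]\le e^L\,\mathbb Eh$, proving the first claim.

For the second, $\mu_t=\mathbb E[\tau\mid\mathcal F_t]$. On $\{\rho<n+m\}$, Jensen's inequality gives
$$
e^{14L}=e^{7mr}\le\mathbb E[e^{7m|\tau-a|}\mid\mathcal F_\rho].
$$
Given $\theta$ and the prompt, $W_t/\xi(\tau)^{t-n}$ is a martingale with mean one. Hence $\mathbb E[W_\rho\mid\theta,\mathcal F_n]\le e^{m|\tau-a|}$. Applying Hoeffding's lemma conditionally on $\theta$,
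$$
P^+(\rho<n+m)\le e^{-12L}\,\mathbb E[W_\rho e^{7m|\tau-a|}]\le e^{-12L}\,\mathbb E e^{8m|\tau-a|}\le2e^{-4L}.\qquad∎
$$

**Lemma 10.** $\mathrm{TV}(P^+,Q^+)\le12e^{3L/2}\sqrt{\varepsilon_m}+2e^{-4L}$.

*Proof.* We use a stopped form of Hellinger subadditivity (compare [14]). Write $H^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2$, so that $\mathrm{TV}\le H$ and $H^2\le D_{\rm kl}$. In any normed space, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Since $1\le g\le2$, this gives
$$
h_t^2:=H^2(p_t^+,q_t^+)\le8H^2(p_t,q_t)\le8D_{\rm kl}(p_t\|q_t).
$$

Let $Z_t^2$ be the density on $\mathcal F_t$ of the part of $Q^+$ that is absolutely continuous with respect to $P^+$. Then $Z_n=1$ and $\mathbb E_{P^+}[Z_{t+1}\mid\mathcal F_t]=Z_t(1-h_t^2/2)$. Let $\omega$ be the minimum of $\rho$ and the first time $t\ge n$ with $Z_t>2$. By Lemma 9, the Hellinger distance $H_\omega$ between the two laws on $\mathcal F_\omega$ satisfies
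$$
H_\omega^2=2(1-\mathbb E_{P^+}Z_\omega)=\mathbb E_{P^+}\sum_{n\le t<\omega}Z_th_t^2\le16e^{3L}\varepsilon_m .
$$
Also $P^+(Z_\omega>2)\le\mathbb E_{P^+}(Z_\omega-1)^2\le H_\omega^2$. Splitting any event according to whether $\omega=n+m$, we get
$$
\mathrm{TV}(P^+,Q^+)\le H_\omega+P^+(\omega<n+m)\le H_\omega+H_\omega^2+2e^{-4L}.
$$
The claim follows because $H_\omega\le\sqrt2$. ∎

### A.3 Proof of Proposition 7

**Matching moments.** Set $\eta=e^{-L/6}+e^{3L}\sqrt{\bar\varepsilon}$ and $\Gamma=\sum_{t=n}^{n+m-1}|\hat\mu_t-\mu_t|$. Lemma 9 gives
$$
\mathbb E_{P^+}[\Gamma\,\mathbf 1\{\rho=n+m\}]\le e^{3L}\varepsilon_m.
$$
The event $E=\{\rho=n+m,\ \Gamma\le1\}$ therefore has $P^+(E^c)\le C\eta$. It is contained in $G\cap\hat G$, and on it $|A_k-\hat A_k|\le e^{1+kr}\Gamma$.

By Lemma 10, $P^+(G^c)+Q^+(\hat G^c)\le C\eta$. The laws $P^+$ and $Q^+$ have the same prompt distribution, so their expected conditional total variation distance equals $\mathrm{TV}(P^+,Q^+)$. Consequently,
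$$
\mathbb E\Big|\mathbb E_{Q^+}[\hat A_k\mathbf 1_{\hat G}\mid\mathcal F_n]-\mathbb E_{P^+}[A_k\mathbf 1_G\mid\mathcal F_n]\Big|\le Ce^{kr}\eta .
$$

Lemma 8 now bounds the upper tails of both posteriors and compares their truncated moments. Applying the tail bound to $1-f$, which has the same $\varepsilon_m$, bounds the lower tails. On the lower tails $\xi\le1$, so they can be removed from the moments. With $I=[a-2r,a+2r]\cap[0,1]$ and $0\le k\le m/2$, we obtain
$$
\mathbb E(\nu_n+\hat\nu_n)(I^c)\le C\eta,\qquad
\mathbb E\Big|\int_I\xi^k\,d(\hat\nu_n-\nu_n)\Big|\le Ce^{6kr}\eta .\tag{4}
$$

**From moments to distributions.** Let $k_0=\lceil1/r\rceil$, so that $1\le k_0r\le3$. The function $\xi^{k_0}$ maps $I$ into $\mathcal K=[e^{-6},e^6]$. Its inverse is $x(z)=(1+a)z^{1/k_0}-1$. On the complex $e^{-6}/2$-neighborhood of $\mathcal K$, this inverse is analytic and $|x'(z)|\le Cr$.

We use three classical facts about polynomials of degree at most $J\ge1$ on the fixed interval $\mathcal K$ [5].

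* If such a polynomial is bounded by $2$ on $\mathcal K$, its coefficients are bounded by $C^J$.
* (Jackson) An $M$-Lipschitz function can be uniformly approximated within $CM/J$.
* (Bernstein) A function that is analytic and bounded by $M$ on the complex $b$-neighborhood of $\mathcal K$, where $b\le1$, can be uniformly approximated within $CMb^{-1}e^{-cbJ}$.

Take $J=\lfloor\gamma L\rfloor$ for a universal $\gamma\le1/3$. Then $k_0J\le m/2$. Apply (4) with $k=0,k_0,\dots,Jk_0$. By the first fact, if $\gamma$ is small enough,
$$
\mathbb E\sup_R\Big|\int_IR(\xi^{k_0})\,d(\hat\nu_n-\nu_n)\Big|\le Ce^{CJ}\eta\le Ce^{-L/12}+Ce^{4L}\sqrt{\bar\varepsilon}.\tag{5}
$$
The supremum is over polynomials of degree at most $J$ that are bounded by $2$ on $\mathcal K$. Since $L$ is large, $J\ge\gamma L/2$.

For $d_n$, let $\varphi$ be $\sqrt n$-Lipschitz with values in $[0,1]$. Then $\varphi(x(z))$ has Lipschitz constant at most $Cr\sqrt n=2C\sqrt L$. Jackson's theorem approximates it within $C/\sqrt L$.

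For $d_{n,s}$, the test functions $\varphi$ are convolutions of indicators with the $\mathcal N(0,s^2/n)$ density. They are entire and satisfy $|\varphi(x+iy)|\le e^{ny^2/(2s^2)}$. For $b\le e^{-6}/2$, we therefore have $|\varphi(x(z))|\le e^{Cb^2L/s^2}$ on the $b$-neighborhood of $\mathcal K$. Taking $b$ to be a small multiple of $s^2$, Bernstein's theorem gives error at most $Cs^{-2}e^{-cs^2L}$.

In either case, the proposition is trivial if the stated approximation error exceeds $1$. Otherwise the approximating polynomial is bounded by $2$ on $\mathcal K$. Adding twice the approximation error, the bound (5), and the tail bound in (4) completes the proof. ∎

## B Proof of Theorem 1

We may assume that $\delta$ is below a small universal constant. Then $T$ is large and $N\ge3T$.

Let $H_t=H(p_t,q_t)$, and use superscripts to index concepts. Set $F=\sum_j\mathrm{sign}(\hat\mu_t^j-\mu_t^j)(f_j-\mu_t^j)$. Then $|F|\le D$ and $\int F^2dp_t\le BD$. Writing $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and applying Cauchy–Schwarz,
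$$
\frac1D\sum_j|\hat\mu_t^j-\mu_t^j|=\frac1D\int F\,d(q_t-p_t)\le2\sqrt{B/D}\,H_t+H_t^2 .
$$

Let $\ell=\log(1/\delta)\le\log T$ and $m=\lfloor\sqrt{T\ell}/12\rfloor\le T/4$. For $n\in[T/4,T/2]$, we have $c\ell\le L=m^2/n\le\ell/36$. All windows end before $T$, and each $t$ belongs to at most $m$ of them. Moreover, $\sum_{t<T}\mathbb EH_t^2\le\Delta$ and $\sum_{t<T}\mathbb EH_t\le\sqrt{T\Delta}$. The average of $\varepsilon_m$ over concepts and prompt lengths is therefore at most
$$
\frac{Cm}T\Big(\Delta+\sqrt{BT\Delta/D}\Big)\le C\delta\sqrt\ell .
$$

Average the bounds of Proposition 7. By Jensen's inequality and $n/N\le\delta$, the last term in each contributes at most $C\delta^{-1/9}(\delta\sqrt\ell)^{1/2}\le C\delta^{1/4}$. The first terms are at most $C/\sqrt\ell$ and $Cs^{-2}\delta^{cs^2}$, respectively. ∎

## C Proof of Theorem 4

Constants in this appendix may depend on $\alpha$ and $A$. Let $w=\lceil T^{1/2-\alpha}\rceil$ and $k=\lceil(A+1)/\alpha\rceil$. Call an integer $M$ a *level* if $[(M+1)w,(M+2)w)$ meets $[T/4,T/2]$. There are at most $T/(4w)+2$ levels.

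**A sign that the labels cannot predict.** For each level $M$ and each even $i\in[M/4,3M/4]$, let
$$
\pi_{M,i}=\mathrm{Beta}\big(iw+1,\ (M-i)w+1\big).
$$
The Hobby–Rice theorem [13] states that any $k$ integrable functions on $[0,1]$ are orthogonal to some $\pm1$-valued step function with at most $k$ sign changes. Choose such a function $\chi_{M,i}$ that is orthogonal under $\pi_{M,i}$ to all polynomials of degree less than $k$.

Let $u,v\ge0$ be integers with $u+v\le2w$, and let $\pi'$ be the probability measure proportional to $x^u(1-x)^v\pi_{M,i}(dx)$. We claim that
$$
\Big|\int\chi_{M,i}\,d\pi'\Big|\le CT^{-A-1}.\tag{6}
$$

Let $x_0\in[1/4,3/4]$ be the mean of $\pi_{M,i}$, and put $F(x)=(x/x_0)^u((1-x)/(1-x_0))^v$. The coefficient of $(x-x_0)^l$ in $F$ is at most $(8w)^l/l!$ in absolute value. The Taylor remainder after degree $k-1$ is thus at most $(8w|x-x_0|)^ke^{8w|x-x_0|}$.

The negative log density of $\pi_{M,i}$ has second derivative at least $Mw\ge cT$, so $x-x_0$ is sub-Gaussian with variance proxy $C/T$. The remainder therefore has $L^1(\pi_{M,i})$ norm at most $C(w/\sqrt T)^k\le CT^{-A-1}$. The same estimate after degree zero gives $\int F\,d\pi_{M,i}=1+o(1)$. Orthogonality now proves (6).

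**The documents.** We use Shamir's secret sharing [17] over a field $\mathbb F$ of odd prime order greater than $T^{A+3}$. The environment contains independent uniform variables $\tau_1,\dots,\tau_D$ on $[0,1]$. It also contains a *secret* $b_{M,i,j}\in\{\pm1\}$ for each $(M,i)$ and each concept $j$, and an *alarm* $a_M\in\{0,1\}$ for each level. Given these, it contains the following independent random polynomials over $\mathbb F$:

* For each secret, a pair $(R^1,R^0)$ of degrees less than $iw$ and $(M-i)w$, uniform subject to $R^1(0)+R^0(0)=b_{M,i,j}$.
* For each alarm, a polynomial of degree less than $(M+2)w$, uniform subject to having value $a_M$ at zero.

Given the environment, documents are i.i.d. Each has independent labels $X_j\sim\mathrm{Bernoulli}(\tau_j)$ and an independent index $U$ uniform on $\mathbb F\setminus\{0\}$. It also lists $R^{X_j}(U)$ for every secret of concept $j$, for each $j$, and the value at $U$ of every alarm polynomial. The concepts are $f_j=X_j$.

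The first $T$ indices are distinct except with probability at most $T^{-A-1}$. We work on this event. Let $S_j$ be the number of ones for concept $j$ among the first $n$ documents. Call $b_{M,i,j}$ *open* if
$$
S_j\ge iw\qquad\text{and}\qquad n-S_j\ge(M-i)w .
$$
Call $a_M$ open if $n\ge(M+2)w$.

A uniform polynomial of degree less than $d$ is determined by $d$ values, while fewer than $d$ values at nonzero points are independent of its value at zero. Hence, given the labels and indices, the documents determine the open secrets and alarms, and their conditional law does not depend on the others.

**The two laws.** Under $P$, the secrets are independent fair signs, independent of $(\tau_j)$, and all alarms are zero. The oracle posterior is then $\bigotimes_j\mathrm{Beta}(S_j+1,n-S_j+1)$, whether or not the indices are distinct. Assumption 1 holds with $B=1/4$.

Define $Q_M$ in the same way, except that $a_M=1$ and $b_{M,i,j}=\chi_{M,i}(\tau_j)$ for all $i,j$. If the levels are $M_0,\dots,M_1$, set
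$$
Q=\sum_{M=M_0}^{M_1}0.9\cdot10^{-(M-M_0)}\,Q_M+10^{-(M_1-M_0+1)}P .
$$
All components have the same label law, which proves claim 1. The weight of $P$ bounds the excess loss by $(T/(4w)+2)\log10\le T^{1/2+\alpha}$, which proves claim 2.

**Forecasts and posteriors.** Fix $n\in[T/4,T/2]$, and let $M$ satisfy $(M+1)w\le n<(M+2)w$. On data from $P$, every $Q_{M'}$ with $M'<M$ has likelihood zero, since its alarm is open.

For $M'\ge M$, at most one level-$M'$ secret of each concept is open. Indeed, two open even indices would force $n\ge(M'+2)w$. If $b_{M',i,j}$ is open, the oracle posterior of $\tau_j$ has the form $\pi'$ in (6), with $u+v=n-M'w<2w$. The likelihood ratio of $Q_{M'}$ to $P$ is therefore
$$
\prod_{(i,j)\text{ open}}\Big(1+b_{M',i,j}\,\mathbb E[\chi_{M',i}(\tau_j)\mid S_j]\Big)=1+O(1/T).
$$
In particular, $Q_M$ has posterior weight $0.9+o(1)$.

Under a surviving component, the posterior of $\tau_j$ is either the oracle posterior or that posterior conditioned on $\chi_{M',i}(\tau_j)=b_{M',i,j}$. Applying (6) with $(u,v)$ and $(u+1,v)$ shows that this conditioning changes the mean by at most $CT^{-A-1}$. Including the event of repeated indices, we get $\mathbb E|\hat\mu_n-\mu_n|\le T^{-A}$ for large $T$.

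Finally, $S_j$ is uniform on $\{0,\dots,n\}$. With probability $1/4+o(1)$, the index $i=\lfloor S_j/w\rfloor$ is even and lies in $[M/4,3M/4]$. In that case $b_{M,i,j}$ is open. The set
$$
O=\{x\in[0,1]:\chi_{M,i}(x)\ne b_{M,i,j}\}
$$
then satisfies $\nu_n(O)\ge0.4$ by (6). It satisfies $\hat\nu_n(O)\le0.2$ because the posterior of $Q_M$ gives it no mass.

The set $O$ is a union of at most $k+1$ intervals. The Beta law $\nu_n$ has density at most $C\sqrt n$, since both of its parameters are of order $n$. For $0<\gamma\le1$, the test function $\varphi(x)=\min\{\gamma,\sqrt n\,\mathrm{dist}(x,\mathbb R\setminus O)\}$ gives
$$
d_n\ge\gamma\,(0.4-C(k+1)\gamma)-0.2\gamma .
$$
A small constant $\gamma$ completes the proof of claim 3. ∎

## D Proofs of Propositions 3, 5 and 6

### D.1 Proof of Proposition 3

Let $P$ be i.i.d. uniform on $\{0,1\}^D$, let the concepts be the coordinates, and put $u=\lambda/\sqrt T\le1/8$. Consider two i.i.d. models.

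The first outputs $(1,\dots,1)$ with probability $2u$ and is otherwise uniform. It has $\Delta\le-T\log(1-2u)\le4\lambda\sqrt T$. The second has independent $\mathrm{Bernoulli}(1/2+u)$ coordinates. It has $\Delta=-\frac{TD}2\log(1-4u^2)\le4\lambda^2D$.

In both cases $\tau=1/2$ and $\hat\tau=1/2+u$ for every concept. Hence $d_n=u\sqrt n\ge\lambda/2$. ∎

### D.2 Proof of Proposition 5

Let $P$ be the Bernoulli mixture with prior $\mathrm{Beta}(T,T)$. Put $\omega=K\sqrt T$ and $\psi(x)=\cos(\omega\log\frac x{1-x})$. Let the prior of $Q$ be proportional to $1+\psi$ times that of $P$.

If $x\sim\mathrm{Beta}(u,v)$ with $T\le u,v\le2T$, the product formula for the Gamma function gives
$$
|\mathbb E\psi(x)|\le\Big|\frac{\Gamma(u+i\omega)\Gamma(v-i\omega)}{\Gamma(u)\Gamma(v)}\Big|\le\prod_{l\ge0}\Big(1+\frac{\omega^2}{(u+l)^2}\Big)^{-1/2}\le\Big(1+\frac{K^2}{9T}\Big)^{-T/2}\le e^{-K^2/20}.
$$
The same bound holds at frequency $2\omega$. Every sequence of length at most $T$ thus has likelihood ratio $1+O(e^{-K^2/20})$. So $\Delta\le Ce^{-K^2/20}$, and $K^2\le\log T$ gives $\delta\le Ce^{-K^2/40}$ with $B=1/4$.

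By the double-angle formula, $\int\psi\,d(\hat\nu_n-\nu_n)=1/2+O(e^{-K^2/20})$. For $n\le T/2$, both posteriors give mass $O(1/T)$ to the complement of $[1/4,3/4]$, by Chebyshev's inequality and $\hat\nu_n\le3\nu_n$. On that interval $\psi$ is $CK\sqrt T$-Lipschitz. Extending it by constants, then shifting and rescaling it, gives $d_n\ge c/K$ for $n\in[T/4,T/2]$. ∎

### D.3 Proof of Proposition 6

The model draws each flag independently from $\mathrm{Bernoulli}(\eta)$. If the history contains no flagged document, it draws the next content from $p_t$. Otherwise it copies the content of a uniformly chosen flagged document. This rule is permutation invariant. On data from $P$ its content forecasts are exact, and its excess loss per step is $-\log(1-\eta)$.

Before the first flag, the conditional mean of the next content predictive is
$$
(1-\eta)\int p_{t+1}(\cdot\mid Y_{1:t},y)\,p_t(dy)+\eta\int\delta_y\,p_t(dy)=p_t .
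$$
After the first flag, the content predictive is a fixed point mass. The flag predictive never changes. Hence the predictive distributions form a martingale, and $Q$ is c.i.d.

Given an unflagged prompt, a flag eventually occurs, and $\hat\tau$ equals $f$ evaluated at the first flagged content. Conditional on the time of that flag, the contents up to and including it follow $P(\cdot\mid Y_{1:n})$. By exchangeability of $P$, the flagged content has law $p_n$. ∎
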